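# Two Comparisons Suffice: Finite-Order Identifiability of Sliced Dual-ISL Under the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced dual invariant statistical loss (dual-ISL) trains an implicit generative model by ranking one generated point among $K$ data points along random directions. It is convex in the model, but it has been known to separate distributions only as $K\to\infty$, whereas training uses a small fixed $K$. We prove that under the manifold hypothesis $K=2$ is enough. Suppose the data have a bounded density on a generically embedded closed $k$-manifold in $\mathbb R^d$, with $5\le k\le(d-5)/6$. Then the data distribution is the only model with finite mean and zero loss. Nothing is assumed about the support or smoothness of the model. For bounded models, a power of the loss controls the Wasserstein distance. This gives polynomial rates in the sample size, the number of projections and the noise level, with no truncation error in $K$. The order $K=1$ never suffices. Smooth positive densities, such as Gaussian mixtures, behave in the opposite way: for every finite $K$ they admit zero-loss models at total variation distance arbitrarily close to one.

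## 1 Introduction

An implicit generative model is specified by a sampler, so it must be fitted by comparing generated points with data. The first requirement on the loss is that it vanish only at the data distribution. Otherwise even unlimited data and perfect optimization may return the wrong model.

The invariant statistical loss (ISL) makes this comparison through rank histograms [dFOVM24], and handles multivariate data through random projections [dFVOM24]. De Frutos, Vázquez, Olmos and Míguez [dFVOM25] observed that ranking a *generated* point among $K$ *data* points makes the loss convex in the model, and called the result dual-ISL. Stein and de Frutos [SdF26] extended the construction to $f$-divergences. All identifiability statements in these works require $K\to\infty$, while the synthetic benchmarks of [dFVOM25] use $K=10$. On the line the limit is unavoidable, since a histogram of order $K$ imposes only $K$ moment conditions (see, e.g., [LWRL26, Appendix A.5]). A dimension count suggests the same in $\mathbb R^d$: the histograms are $K$ functions of $d-1$ variables, and the model is an arbitrary measure in $d$ variables.

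We show that this count gives the right answer for smooth densities and the wrong answer for data on a generic low-dimensional manifold. Let $Y,Z$ be independent draws from such a data distribution $\nu$, and let $X$ be any independent random vector with finite mean. Our main result is:

> If, for almost every direction $s$, the number $s^\top X$ is equally likely to be the smallest, the middle or the largest of $s^\top X,\ s^\top Y,\ s^\top Z$, then $X$ has law $\nu$.

The implication is Hölder stable (Theorem 3.1). It yields a bound in terms of the number of projections (Theorem 3.3), a problem raised in [dFVOM25]. Theorem 4.1 gives the negative result for smooth densities.

This is a Cramér–Wold theorem with two numbers per direction. Earlier refinements of that theorem, such as [CFR07, Van26], reduce the set of directions but retain each projected law in full. The projection-averaged Cramér–von Mises distance [KBW20] is rank-based and separates distributions, but it ranks *pairs* of model points and so is quadratic in the model. The dual-ISL histograms are linear in the model. Our proof builds from them a test function that vanishes on the data manifold and is negative away from it, in the spirit of the dual certificates of sparse measure recovery [dCG12].

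## 2 The sliced dual invariant statistical loss

### 2.1 Rank histograms and the loss

Let $\nu$ be the target and $\mu$ the model, both Borel probability measures on $\mathbb R^d$. Let $\sigma$ be the uniform law on the unit sphere $\mathbb S$, and let $B_R$ be the closed ball of radius $R$ about the origin. Draw $X\sim\mu$ and $Y_1,\dots,Y_K\sim\nu$ independently, and let $F_s$ be the cdf of $s^\top Y_1$. The rank histogram in direction $s$ is
$$
\mathbb Q_K^s(j)=\mathbb P\big(\#\{i:s^\top Y_i\le s^\top X\}=j\big)=\int\binom Kj F_s(s^\top x)^j\big(1-F_s(s^\top x)\big)^{K-j}\,d\mu(x).
$$
Let $\mathbb U_K$ be the uniform pmf on $\{0,\dots,K\}$. Up to a constant factor, the sliced dual-ISL of [dFVOM25] is
$$
\mathcal D_K(\mu,\nu)=\int_{\mathbb S}\|\mathbb Q_K^s-\mathbb U_K\|_{\ell^1}\,d\sigma(s).
$$
If $\nu$ has no atoms, ties have probability zero for almost every $s$, so $\mathcal D_K(\nu,\nu)=0$. Discarding a random data point acts on the rank as a Markov kernel that preserves uniformity. Hence $\mathcal D_K\le\mathcal D_{K+1}$, as in [SdF26].

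### 2.2 Order one never suffices

Let $\nu$ be atomless and $b\ne0$. Let $\mu$ be the equal mixture of the translates of $\nu$ by $b$ and $-b$. Then $X-Y_1$ is symmetric, so $\mathcal D_1(\mu,\nu)=0$. But $\mu\neq\nu$, because their characteristic functions differ by the factor $\cos(b^\top\xi)$.

## 3 Identifiability at order two

### 3.1 Targets in general position

**Definition 3.1 (General position).** A compact set $M\subset\mathbb R^d$ is in *general position* if there is a constant $C$ such that
$$
\Big|\int\phi\,d\lambda\Big|\le C\,\|\phi\|_{C^5(\mathbb R^d)}\,\Big|\int y\,d\lambda(y)\Big| \tag{1}
$$
for every $\phi\in C^5(\mathbb R^d)$ and every signed measure $\lambda$ of total mass zero carried by at most six points of $M$.

Informally, any six points of $M$ are affinely independent, and this persists as they collide.

**Theorem 3.1 (Identifiability and stability).** *Let $\nu$ be a probability measure on a compact set $M\subset\mathbb R^d$ in general position. Suppose that, for some $m>4$ and $C_0<\infty$,*
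$$
\nu(B(x,t))\le C_0t^m\qquad(x\in\mathbb R^d,\ t>0). \tag{2}
$$
*Then the following hold for every $K\ge2$.*

*(i) If $\int|x|\,d\mu<\infty$ and $\mathcal D_K(\mu,\nu)=0$, then $\mu=\nu$.*

*(ii) For each $R>0$ there are $C<\infty$ and $a\in(0,1]$, independent of $K$, such that every $\mu$ supported in $B_R$ satisfies*
$$
W_1(\mu,\nu)\le C\,\mathcal D_K(\mu,\nu)^a .
$$

*Proof.* See Appendix A.5. ∎

The proof separates two tasks. On $M$, a chord is determined by its direction, so the order-one statistic fixes how mass is distributed *along* $M$. Mass *off* $M$ is detected by testing the order-two statistic against a bump of width $\varepsilon$ around the chord directions. Each point off $M$ then gives a negative response of order $\varepsilon$. Points near $M$ can give a much larger response, but a suitable order-one statistic cancels it.

**Remark 3.1.** Some geometric hypothesis is needed. Let $\nu$ be uniform on a round sphere centred at $0$ in a linear subspace. The middle rank has probability $1/2$ under $\delta_0$ and nearly $0$ under a large dilate of $\nu$. These values are the same for almost all directions, and the two extreme ranks are equally likely. A mixture of the two models therefore has $\mathcal D_2=0$.

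### 3.2 Generic manifolds

**Theorem 3.2 (Genericity).** *Let $\mathcal Z$ be a compact semialgebraic set of dimension $k$ in a closed Euclidean ball $B$, and let $d\ge6k+5$. There is an open dense set of maps $f\in C^5(B,\mathbb R^d)$ for which $f|_{\mathcal Z}$ is bi-Lipschitz and $f(\mathcal Z)$ is in general position. For each $j\ge5$, it contains almost every polynomial map of degree at most $j$.*

*Proof.* See Appendix A.6. ∎

One may take for $\mathcal Z$ a cube or, by Nash's theorem [Nas52], a diffeomorphic copy of any closed manifold. The image of a bounded density on $\mathcal Z$ then satisfies (2) with $m=k$. So Theorem 3.1 applies generically whenever $5\le k\le(d-5)/6$. For $d=784$ this range is $5\le k\le129$, and it contains the estimates of the intrinsic dimension of MNIST in [PZA+21].

### 3.3 Finitely many samples and projections

Suppose we observe $n$ independent copies of $Y+\xi$, where $Y\sim\nu$ and the noise $\xi$ is independent of $Y$, with $\mathbb E|\xi|\le\varsigma$. Draw $L$ independent uniform directions. Let $\widehat{\mathcal D}(\mu)$ be the loss of order $K$ computed with the empirical data distribution and averaged over these directions. It is convex in $\mu$.

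**Theorem 3.3 (Consistency at fixed order).** *Let $\nu$ be as in Theorem 3.1, with $M\subset B_R$, and fix $K\ge2$. Suppose that $\hat\mu$ minimizes $\widehat{\mathcal D}$ over probability measures on $B_R$ up to an error $\varepsilon_{\rm opt}$. Then*
$$
\mathbb E\,W_1(\hat\mu,\nu)\le C\big(n^{-1/2}+L^{-1/2}+\varsigma^{1/2}+\varepsilon_{\rm opt}\big)^a,
$$
*where $a$ is the exponent of Theorem 3.1 and $C$ depends only on $\nu$, $R$ and $K$.*

*Proof.* See Appendix A.7. ∎

## 4 No finite order identifies a smooth density

**Theorem 4.1 (Non-identifiability).** *Let $\nu$ have a smooth positive density $p$ on $\mathbb R^d$, and suppose that $(s,t)\mapsto F_s(t)$ is smooth with bounded derivatives of every order. Let $K\ge1$ and $N>d+1$ be integers, and let $\varepsilon>0$. There is a smooth positive density $\tilde p\le C\big(p+(1+|x|)^{-N}\big)$ such that*
$$
\mathbb Q_K^s=\mathbb U_K\ \text{ for every }s\in\mathbb S,\qquad \mathrm{TV}(\tilde p,p)\ge1-\varepsilon .
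$$

*Proof.* See Appendix B. ∎

The model $\tilde p$ has finite mean whenever $p$ does. The hypotheses hold for finite mixtures of nondegenerate Gaussian or Student laws, and for any compactly supported law convolved with a nondegenerate Gaussian.

**Remark 4.1.** Gaussian noise of any size thus destroys exact identifiability at every finite order. Approximate identifiability survives: for a noisy version of a target in Theorem 3.1, Theorem 3.3 bounds the error of bounded minimizers by a power of the noise level.

## 5 Summary and concluding remarks

Whether sliced dual-ISL is a proper divergence at finite order depends on the geometry of the data. For generic manifold targets in the stated range of dimensions, the least sufficient order is exactly two, and the loss controls the Wasserstein distance. For the smooth positive densities of Section 4, no finite order is sufficient. Both identifiability statements concern only the set of models with uniform histograms, so they also hold for the rank $f$-divergences of [SdF26] with strictly convex $f$. The intrinsic dimension at which one behaviour gives way to the other remains to be determined.

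## A Proofs of Section 3

The proof of Theorem 3.1 has four ingredients.

- Section A.1 gives two families of statistics controlled by $\mathcal D_2$.
- Section A.2 extracts geometric estimates from general position.
- Section A.3 realizes any mean-zero Lipschitz function on $M$ as an order-one statistic.
- Section A.4 constructs a barrier that detects mass off $M$.

**Conventions.** After a translation and a dilation, $M\subset B_1$. The variables $X\sim\mu$ and $Y,Z\sim\nu$ are independent. Put
$$
D=\mathcal D_2(\mu,\nu)\le2,\quad \gamma=m/2>2,\quad\langle x\rangle=1+|x|,\quad\rho(x)=\min\{1,\operatorname{dist}(x,M)\}.
$$
We write $[t]=\min\{1,t\}$, with $[t/0]=1$, and $\hat u=u/|u|$. Functions on $\mathbb S$ are extended homogeneously of degree zero. Constants, including those in $\lesssim$, depend only on $\nu$ and $M$ unless stated otherwise. We often use
$$
|\hat u-\hat v|\le2|u-v|/|u|,\qquad\sup_x\mathbb E|x-Y|^{-4}<\infty. \tag{3}
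$$
The second bound follows from (2), which also shows that lines are $\nu$-null.

Fix $r\in(0,1)$ with $\nu(B(x,2r))\le1/16$ for all $x$. A *chord* is a pair $(p,q)$ of distinct points of $M$, and its *direction* is $\widehat{p-q}$. It is *long* if $|p-q|\ge r$. The directions of long chords form a compact symmetric set $\Sigma$. Put $\eta(u)=\operatorname{dist}(\hat u,\Sigma)$.

### A.1 Statistics controlled by the loss

For a smooth even function $\psi$ on $\mathbb S$, set
$$
T\psi(u,v)=\int_0^\infty\big(\psi(v+\tau u)-\psi(v-\tau u)\big)\frac{d\tau}\tau .
$$

**Lemma A.1.** *For every odd Lipschitz function $A$ and every smooth even function $\psi$ on $\mathbb S$,*
$$
|\mathbb EA(X-Y)|\lesssim\operatorname{Lip}(A)\,D^{1/(d+1)},\qquad|\mathbb E\,T\psi(X-Y,X-Z)|\lesssim\|\psi\|_{C^{d+1}}\,D .
$$

*Proof.* Fix $\varrho\in C_c^\infty(0,\infty)$ with $\int\varrho(t)\,dt/t=1$. For smooth $\psi$ of either parity, let $\Psi(u)=\psi(u)\varrho(|u|)$, so that $\psi(u)=\int_0^\infty\Psi(tu)\,dt/t$. Fourier inversion gives $\Psi(u)=\int h(w)e^{iw\cdot u}dw$, where
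$$
|h(w)|\lesssim\|\psi\|_{C^{d+1}}\langle w\rangle^{-d-1},\qquad\int h=\Psi(0)=0.
$$
If $\psi$ is odd, bounded convergence of the Dirichlet integral gives
$$
\psi(u)=\frac{i\pi}2\int h(w)\operatorname{sgn}(w\cdot u)\,dw .
$$
If $\psi$ is even, then
$$
\Psi(tv+t'u)-\Psi(tv-t'u)=-2\int h(w)\sin(t\,w\cdot v)\sin(t'w\cdot u)\,dw .
$$
For linearly independent $u,v$, the left side is smooth, compactly supported in $(t,t')$ and odd in each variable. Integrate against $dt\,dt'/(tt')$ over the positive quadrant and substitute $t'=\tau t$. This gives
$$
T\psi(u,v)=-\frac{\pi^2}2\int h(w)\Big(\operatorname{sgn}(w\cdot u)\operatorname{sgn}(w\cdot v)-\frac13\Big)dw,
$$
where the constant may be inserted because $\int h=0$. For nonzero parallel $u,v$, both sides vanish.

For almost every $s$,
$$
\begin{aligned}
\mathbb E\operatorname{sgn}(s\cdot(X-Y))&=\mathbb Q_2^s(2)-\mathbb Q_2^s(0),\\
\mathbb E\operatorname{sgn}(s\cdot(X-Y))\operatorname{sgn}(s\cdot(X-Z))-\tfrac13&=\mathbb Q_2^s(0)-\mathbb Q_2^s(1)+\mathbb Q_2^s(2)-\tfrac13 .
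\end{aligned}
$$
Both are at most $\|\mathbb Q_2^s-\mathbb U_2\|_{\ell^1}$ in absolute value. Polar coordinates now give the bound $C\|\psi\|_{C^{d+1}}D$ in both parities.

Finally, mollify a Lipschitz $A$ at scale $t\le1$. This gives $|\mathbb EA(X-Y)|\lesssim\operatorname{Lip}(A)(t+t^{-d}D)$, and we optimize over $t$. ∎

### A.2 Geometry of chords

Given $q,q',z,z'\in B_1$, there is a quadratic polynomial $P$ with uniformly bounded coefficients such that
$$
P(q)=P(q')=0,\qquad P(z)-P(z')=|z-z'|\,|z+z'-q-q'|. \tag{4}
$$
Indeed, take $P(y)=(y-q)^\top O(y-q')$ with $O$ symmetric and orthogonal. Then $P(z)-P(z')=(z-z')^\top O(z+z'-q-q')$, and $O$ can be chosen to align the two vectors. When we use polynomials in (1), we cut them off outside $B_2$.

**Lemma A.2.** *Let $(p,q)$ and $(p',q')$ be chords with directions $e$ and $e'$. Then $|p+q-p'-q'|\lesssim|e-e'|$. If $(p,q)$ is long, then also $|p-p'|+|q-q'|\lesssim|e-e'|$.*

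*Proof.* Let $\ell,\ell'$ be the lengths. The measure $(\delta_p-\delta_q)/\ell-(\delta_{p'}-\delta_{q'})/\ell'$ has first moment $e-e'$. Testing it in (1) against the polynomial (4) that vanishes at $p',q'$ gives the first claim.

By that claim, the integral of $y\mapsto\big(e\cdot(y-\frac{p+q}2)\big)^3$ against the same measure is $(\ell^2-\ell'^2)/4+O(|e-e'|)$. So $|\ell-\ell'|\lesssim|e-e'|$ when $\ell\ge r$. The midpoints, lengths and directions all differ by $O(|e-e'|)$, and hence so do the endpoints. ∎

**Lemma A.3.** *Let $E(v,t,h)$ be the set of $z\in M$ for which there are $\kappa\in\mathbb R$ and a long chord $(p,q)$ with*
$$
|v-z-\kappa(p-q)|\le t,\qquad\min\{|z-p|,|z-q|\}\ge h .
$$
*Then, uniformly in $v\in\mathbb R^d$ and $t,h>0$,*
$$
\nu(E(v,t,h))\lesssim(t/h)^m,\qquad\nu(E(v,t,0))\lesssim[t/\rho(v)]^\gamma .
$$

*Proof.* For each $z$ in the set choose $(\kappa,p,q)$, labelled so that $|z-q|\le|z-p|$. Then $|z-p|\ge r/2$. Split the set into a bounded number of classes so that any two members of a class satisfy
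$$
|z-z'|,\ |p-p'|,\ |q-q'|\le r/10,\qquad(z-q)\cdot(z'-q')\ge0 .
$$
For two such members, the measure $\delta_z-\delta_{z'}+\kappa(\delta_p-\delta_q)-\kappa'(\delta_{p'}-\delta_{q'})$ has first moment of norm at most $2t$.

Take a cutoff $\chi$ equal to $0$ on $B(p,r/10)$ and to $1$ outside $B(p,r/3)$. It vanishes at $p,p'$ and equals $1$ at $z,z',q,q'$. Testing against $\chi$ gives $|\kappa-\kappa'|\lesssim t$. Testing against $\chi$ times the coordinate functions, and against $\chi P$ with $P$ from (4), then gives
$$
|z-z'-\kappa(q-q')|\lesssim t,\qquad|z-z'|\,|z-q|\lesssim t. \tag{5}
$$
Each class of $E(v,t,h)$ therefore has diameter $\lesssim t/h$, and (2) proves the first bound.

For the second, write $\rho=\rho(v)$. We may assume $t\le\rho/16$. Put $h=\sqrt{t\rho}$, so that $t\le h\le\rho/4$. A point of $E(v,t,0)\setminus E(v,t,h)$ has $|z-q|<h$. Hence
$$
\rho\le|v-p|\le t+h+2|1-\kappa|,
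$$
and $|1-\kappa|\ge\rho/4$. Two such points in one class satisfy $|z-z'-(q-q')|\le2h$. Together with (5), this gives $|1-\kappa||q-q'|\lesssim h$, and so $|z-z'|\lesssim h/\rho$. Thus
$$
\nu(E(v,t,0))\lesssim(t/h)^m+(h/\rho)^m=2(t/\rho)^\gamma.\qquad∎
$$

If $\eta(v-z)\le t$, then $z\in E(v,t\langle v\rangle,0)$. Consequently
$$
\mathbb P\big(\eta(v-Z)\le t\big)\lesssim\big[t\langle v\rangle/\rho(v)\big]^\gamma. \tag{6}
$$

**Lemma A.4.** *Let $x\in\mathbb R^d$, $|\tau|\ge1$ and $V=x+\tau(x-Y)$. For every $\varepsilon>0$,*
$$
\mathbb E\Big([\varepsilon/\rho(V)]^{3/2}\,\mathbf 1_{|V|\le5}\Big)\lesssim\big[\varepsilon/|\tau(1+\tau)|\big]^{3/2}.
$$

*Proof.* We may assume $\tau\ne-1$. Let $t\le6$. Suppose that the values $y,y'\in M$ of $Y$ put $V$ within $t$ of points $q,q'\in M$, respectively. Then $\tau(\delta_y-\delta_{y'})+\delta_q-\delta_{q'}$ has first moment of norm at most $2t$. By (1) and (4),
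$$
|\tau|\,|y-y'|\,|y+y'-q-q'|\lesssim t.
$$
The vector $y+y'-q-q'$ is within $2t$ of $(1+\tau)(y+y'-2x)$, and $|\tau||y-y'|\le14$. Therefore
$$
|\tau(1+\tau)|\,|y-y'|\,|y+y'-2x|\lesssim t .
$$
So all such $y$ lie in two balls, centred at $y'$ and $2x-y'$, of radius $\lesssim(t/|\tau(1+\tau)|)^{1/2}$.

On $\{|V|\le5\}$ we have $\operatorname{dist}(V,M)\le6\rho(V)\le6$. Hence, for every $t>0$,
$$
\mathbb P\big(\rho(V)\le t,\ |V|\le5\big)\lesssim\big(t/|\tau(1+\tau)|\big)^\gamma .
$$
Since $\gamma>3/2$, integrating this tail bound proves the claim. ∎

### A.3 Extension by order-one statistics

**Lemma A.5.** *Let $0<\varepsilon\le r$. Let $\phi:M\to\mathbb R$ satisfy $\int\phi\,d\nu=0$ and $\|\phi\|_\infty+\varepsilon\operatorname{Lip}(\phi)\le1$. There is an odd function $A$ on $\mathbb S$, with $\operatorname{Lip}(A)\lesssim1/\varepsilon$, such that $\bar\phi(x)=\mathbb EA(x-Y)$ satisfies*
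$$
\bar\phi=\phi\ \text{ on }M,\qquad\operatorname{Lip}(\bar\phi)\lesssim1/\varepsilon,\qquad|\bar\phi(x)|\lesssim[\varepsilon\langle x\rangle/\rho(x)]^\gamma .
$$

*Proof.* Let $\zeta(p,q)=[(2-|p-q|/r)_+]$, and define
$$
Su(p)=\int\zeta(p,q)\big(u(p)-u(q)\big)\,d\nu(q).
$$
By the choice of $r$,
$$
\|Su\|_\infty\le\tfrac18\|u\|_\infty,\qquad\operatorname{Lip}(Su)\le\tfrac1{16}\operatorname{Lip}(u)+\tfrac1{4r}\|u\|_\infty .
$$
So $S$ has operator norm at most $3/8$ for the norm $\|u\|_\infty+\varepsilon\operatorname{Lip}(u)$. Let $u=(I-S)^{-1}\phi$. By antisymmetry $Su$ has mean zero, hence so does $u$.

The kernel $\alpha(p,q)=(1-\zeta(p,q))(u(p)-u(q))$ is antisymmetric, bounded and $C/\varepsilon$-Lipschitz. It vanishes unless $(p,q)$ is long, and
$$
\int\alpha(p,q)\,d\nu(q)=u(p)-Su(p)=\phi(p).
$$

Prescribe $A(\widehat{p-q})=\alpha(p,q)$ for all chords, and $A=0$ on $\{\eta\ge\varepsilon\}$. By Lemma A.2, this prescription is consistent and $C/\varepsilon$-Lipschitz. Extend it to $\mathbb S$ with the same supremum and Lipschitz norms, and take the odd part. Then $\bar\phi=\phi$ on $M$, and the other two claims follow from (3) and (6). ∎

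### A.4 The barrier

**Proposition A.6.** *Let $\theta=\frac12\min\{1,\gamma-2\}$. There are $c,C>0$ such that, for every $0<\varepsilon\le r$, some bounded measurable function $G_\varepsilon$ on $\mathbb R^d$ satisfies:*

*(a) $\big|\int G_\varepsilon\,d\mu\big|\le C\varepsilon^{-d-2}\,\mathcal D_2(\mu,\nu)^{1/(d+1)}$ for every probability measure $\mu$;*

*(b) $G_\varepsilon(x)\le-c/\langle x\rangle+C\langle x\rangle\,[\varepsilon\langle x\rangle/\rho(x)]^\theta$ for every $x$;*

*(c) $|G_\varepsilon(x)|\le C\rho(x)/\varepsilon$ whenever $\rho(x)\le1/10$.*

*Proof.* **Step 1: the order-two statistic.** Choose a smooth even $\psi:\mathbb S\to[0,1]$ equal to $1$ on $\{\eta\le\varepsilon\}$ and to $0$ on $\{\eta\ge2\varepsilon\}$, with $\|\psi\|_{C^j}\lesssim\varepsilon^{-j}$ for $j\le d+1$. Put $\Phi(v)=\mathbb E\psi(v-Z)$ and
$$
g(x)=\mathbb E\int_1^\infty\big(\Phi(x+\tau(x-Y))-\Phi(x-\tau(x-Y))\big)\frac{d\tau}\tau .
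$$
With $u=x-Y$ and $v=x-Z$, evenness gives
$$
|\psi(v+\tau u)-\psi(v-\tau u)|\lesssim\frac{|v|}{\varepsilon\tau|u|}\le\frac{1+2/|u|}{\varepsilon\tau}.
$$
So the integral converges absolutely and $g$ is bounded. Substituting $\tau\mapsto1/\tau$ and exchanging $Y$ with $Z$ shows that
$$
g(x)=\tfrac12\,\mathbb E\,T\psi(x-Y,x-Z). \tag{7}
$$

Use a fixed smooth cutoff to write $\Phi=\Phi_0+\Phi_1$. Both parts are nonnegative, $\Phi_0$ vanishes outside $B_5$, and $\Phi_1$ vanishes on $B_4$. Let $\Pi(v)=\mathbb P(\eta(v-Z)\le2\varepsilon)$. By (3), $\Phi$ is $C^1$ and
$$
|\nabla\Phi(v)|\lesssim\varepsilon^{-1}\,\mathbb E\big(|v-Z|^{-1}\mathbf 1_{\eta(v-Z)\le2\varepsilon}\big).
$$
By Hölder's inequality, the expectation is $\lesssim\Pi(v)^{3/4}$. For $|v|\ge4$, it is $\lesssim\Pi(v)/|v|$. Using (6) and $3\gamma/4>3/2$, we obtain
$$
\Phi_0(v)+\varepsilon|\nabla\Phi_0(v)|\lesssim[\varepsilon/\rho(v)]^{3/2}\mathbf 1_{|v|\le5},\qquad\Phi_1(v)+\varepsilon|v||\nabla\Phi_1(v)|\lesssim\Pi(v). \tag{8}
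$$

**Step 2: the near part is negative.** The contribution of $\Phi_0$ to $g$ is
$$
g_0(x)=\mathbb E\int_{|\tau|\ge1}\Phi_0(x+\tau(x-Y))\frac{d\tau}\tau .
$$
Since $|1+\tau|\le2|\tau|$, Lemma A.4 and (8) give
$$
\|g_0\|_\infty+\varepsilon\operatorname{Lip}(g_0)\lesssim\int_{|\tau|\ge1}\big[\varepsilon/|\tau(1+\tau)|\big]^{3/2}d\tau\lesssim\varepsilon. \tag{9}
$$
The same estimate shows that the range $\tau\ge1$ contributes $O(\varepsilon^{3/2})$ to $g_0$.

On $\tau\le-1$ the integrand is nonpositive. Take $\tau=-1-t$ with $0\le t\le r\varepsilon/(2\langle x\rangle)$. Then $v=x+\tau(x-Y)=Y+t(Y-x)$ is within $r\varepsilon/2$ of $Y$. By (3), $\psi(v-Z)=1$ whenever $(Y,Z)$ is long, so $\Phi_0(v)\ge15/16$. Hence
$$
g_0(x)\le-c\,\varepsilon/\langle x\rangle+C\varepsilon^{3/2}. \tag{10}
$$

**Step 3: an order-one substitute for the far part.** For $e\in\mathbb S$, let $w^\perp$ denote the component of $w$ orthogonal to $e$. For $w\in B_1$, note that $\Phi_1(w^\perp+te)=0$ when $|t|\le3$, and define
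$$
\Gamma(e,w)=\int_3^\infty\big(\Phi_1(w^\perp+te)-\Phi_1(w^\perp-te)\big)\frac{dt}t .
$$
This function is odd in $e$. For $t\ge5$, the difference in the integrand equals
$$
\mathbb E\Big(\psi\big(e+\tfrac{w^\perp-Z}t\big)-\psi\big(e-\tfrac{w^\perp-Z}t\big)\Big).
$$
Both this expression and its derivative in $e$ are $O(\varepsilon^{-2}/t)$. With (8) for $3\le t\le5$, it follows that $\Gamma$ is $C\varepsilon^{-2}$-Lipschitz in $e$.

For $|t|\ge3$, (6) gives $\Pi(w^\perp+te)\lesssim[\varepsilon|t|]^\gamma$. By (3), this probability vanishes unless $\eta(e)\le2\varepsilon+4/|t|$. When $\eta(e)\ge4\varepsilon$, that forces $|t|\le8/\eta(e)$. Therefore
$$
\int_{|t|\ge3}\Pi(w^\perp+te)\frac{dt}{t^2}\lesssim\varepsilon\,\omega(e),\qquad\omega(e):=[\varepsilon/\eta(e)]^{\gamma-1}. \tag{11}
$$
Integrating the gradient bound in (8) along the segment from $w$ to $w'\in B_1$ now gives
$$
|\Gamma(e,w)-\Gamma(e,w')|\lesssim|(w-w')^\perp|\,\omega(e). \tag{12}
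$$

By Lemma A.2, the midpoint of a chord is an even Lipschitz function of its direction. Extend it to an even Lipschitz map $w^*:\mathbb S\to B_1$, and put
$$
A_0(e)=\Gamma(e,w^*(e)).
$$
Then $A_0$ is odd and $\operatorname{Lip}(A_0)\lesssim\varepsilon^{-2}$.

From now on let $e=\widehat{x-Y}$, $\ell=|x-Y|$ and $b=x\cdot e$. Then $x+\tau(x-Y)=Y^\perp+te$ with $t=b+\tau\ell$. Since $\Phi_1$ is bounded, recentring a symmetric truncation at infinity does not change the limit of the integral. Thus
$$
g(x)-\mathbb EA_0(x-Y)=g_0(x)+g_1(x)+g_2(x), \tag{13}
$$
where
$$
g_1(x)=\mathbb E\int_{|t|\ge3}\Phi_1(Y^\perp+te)\,\beta(t)\,dt,\qquad\beta(t)=\frac{\mathbf 1_{|t-b|\ge\ell}}{t-b}-\frac1t,
$$
$$
g_2(x)=\mathbb E\big(\Gamma(e,Y)-\Gamma(e,w^*(e))\big).
$$

**Step 4: the remainders are small away from $M$.** Note that $|b-\ell|=|Y\cdot e|\le1$. Let $|t|\ge3$. If $|t-b|\ge\ell$, then $|t|\le2|t-b|+1$, so $|t-b|\ge|t|/3$. Otherwise $|t|\le2\ell+1\le3\langle x\rangle$. In both cases $|\beta(t)|\le3\langle x\rangle/t^2$. By (11) and (12),
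$$
|g_1(x)|+|g_2(x)|\lesssim\mathbb E\big((\varepsilon\langle x\rangle+H)\,\omega(e)\big),\qquad H:=|(Y-w^*(e))^\perp|.
$$
For any chord $(p,q)$ with direction $e'$, we have $|w^*(e)-\frac{p+q}2|\lesssim|e-e'|$ and $|(p-q)^\perp|\le2|e-e'|$. Hence
$$
H\le C|e-e'|+\min\{|Y-p|,|Y-q|\}. \tag{14}
$$

Let $t\ge\varepsilon$. On the event $\{\eta(e)\le t\}$, apply (14) to a long chord with $|e-e'|\le t$. If also $H\ge Ct+h$, then $Y\in E(x,t\langle x\rangle,h)$. By Lemma A.3, this has probability $\lesssim(t\langle x\rangle/h)^m$. It follows that
$$
\mathbb E\big((\varepsilon\langle x\rangle+H)^2\,\mathbf 1_{\eta(e)\le t}\big)\lesssim(t\langle x\rangle)^2 .
$$
The Cauchy–Schwarz inequality, (6) and $\theta\le\gamma/2$ give
$$
\mathbb E\big((\varepsilon\langle x\rangle+H)\,\mathbf 1_{\eta(e)\le t}\big)\lesssim t\langle x\rangle\,[t\langle x\rangle/\rho(x)]^\theta .
$$
Now $\omega\lesssim\sum_{j\ge0}2^{-j(\gamma-1)}\mathbf 1_{\eta\le2^j\varepsilon}$, and $\sum_j2^{j(2+\theta-\gamma)}<\infty$. Summing over $t=2^j\varepsilon$ yields
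$$
|g_1(x)|+|g_2(x)|\lesssim\varepsilon\langle x\rangle\,[\varepsilon\langle x\rangle/\rho(x)]^\theta. \tag{15}
$$

**Step 5: the remainders near $M$.** Let $|x|\le11/10$. If $|t-b|<\ell$, then $Y^\perp+te\in B_4$, where $\Phi_1=0$. So in $g_1$ we may replace $\beta(t)$ by $b/(t(t-b))$.

For fixed $Y$, the $x$-derivatives of $b$ and of $Y^\perp+te$ are $O(1/\ell)$ and $O(|t|/\ell)$, respectively. By (8), the $x$-derivative of the integrand of $g_1$ is $\lesssim\Pi(Y^\perp+te)/(\varepsilon\ell t^2)$. Then (11) and (3) give
$$
\operatorname{Lip}\big(g_1|_{B_{11/10}}\big)\lesssim1. \tag{16}
$$

Next, let $p\in M$ be nearest to $x$. Applying (14) to the chord $(p,Y)$ gives $H\lesssim|x-p|/\ell$. By (12) and (3),
$$
|g_2(x)|\lesssim\operatorname{dist}(x,M). \tag{17}
$$

**Step 6: conclusion.** Let $G^0=(g_0+g_1+g_2)/\varepsilon$. By (7), (13) and Lemma A.1, $G^0$ is bounded and satisfies (a). Taking $\mu=\nu$ shows that $\int G^0d\nu=0$.

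On $M$ we have $g_2=0$. By (9), (15) and (16), the restriction $\phi=G^0|_M$ therefore satisfies $\|\phi\|_\infty+\varepsilon\operatorname{Lip}(\phi)\lesssim1$. Let $\bar\phi$ be its extension from Lemma A.5, applied after scaling by a constant, and set
$$
G_\varepsilon=G^0-\bar\phi .
$$
Property (a) is preserved, by Lemma A.1. Property (b) follows from (10), (15) and Lemma A.5, since $\varepsilon^{1/2}\le[\varepsilon\langle x\rangle/\rho(x)]^\theta$. Finally, $(g_0+g_1)/\varepsilon-\bar\phi$ vanishes on $M$ and is $C/\varepsilon$-Lipschitz on $B_{11/10}$. Together with (17), this proves (c). ∎

### A.5 Proof of Theorem 3.1

Since $\mathcal D_2\le\mathcal D_K$, we may take $K=2$.

**(i)** If $D=0$, then $\int G_\varepsilon\,d\mu=0$. Since $G_\varepsilon$ vanishes on $M$, property (b) gives
$$
c\int_{M^c}\langle x\rangle^{-1}d\mu\le C\int_{M^c}\langle x\rangle\,[\varepsilon\langle x\rangle/\rho(x)]^\theta\,d\mu .
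$$
As $\mu$ has finite mean, the right side tends to zero with $\varepsilon$ by dominated convergence. So $\mu(M)=1$. By Lemmas A.5 and A.1, every Lipschitz function on $M$ with $\nu$-mean zero also has $\mu$-mean zero. Hence $\mu=\nu$.

**(ii)** Constants may now depend on $R$. We use a hole-filling iteration, a device due to Widman [Wid71]. Put $t_*=r/10$ and $t_0=D^{1/((d+1)(d+3))}$. By (i), and because $W_1(\mu,\nu)\le R+1$, we may assume $0<t_0\le t_*$. Define
$$
J(t)=\int_{\rho\le t}\frac\rho t\,d\mu,\qquad I(t)=\int[\rho/t]\,d\mu=\mu(\rho>t)+J(t).
$$
By (b), there are $\Lambda\ge1$ and $c'>0$ such that $G_\varepsilon\le-c'$ on $B_R\cap\{\rho>\Lambda\varepsilon\}$. For $t_0\le t\le t_*$, take $\varepsilon=t/\Lambda$. Properties (a) and (c) give
$$
\mu(\rho>t)\lesssim J(t)+t^{-d-2}t_0^{d+3}\le J(t)+t_0 .
$$
So $I(t)\le C_1(J(t)+t_0)$ for some $C_1\ge1$. It follows that
$$
I(2t)\le I(t)-\tfrac12J(t)\le\Big(1-\frac1{2C_1}\Big)I(t)+\frac{t_0}2 .
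$$
Start at $t_0$ and iterate $j=\lfloor\log_2(t_*/t_0)\rfloor$ times. For some $a\in(0,1/(d+1)]$, we obtain
$$
\int\rho\,d\mu\le I(2^jt_0)\le\Big(1-\frac1{2C_1}\Big)^j+C_1t_0\lesssim D^a .
$$

Let $\phi$ be 1-Lipschitz on $\mathbb R^d$ with $\int\phi\,d\nu=0$. Then $|\phi|\le2$ on $M$. Let $\bar\phi$ be the extension of $\phi|_M$ from Lemma A.5, with $\varepsilon=r$. On $B_R$ we have $|\phi-\bar\phi|\lesssim\rho$, so Lemma A.1 gives
$$
\Big|\int\phi\,d\mu\Big|\lesssim\int\rho\,d\mu+D^{1/(d+1)}\lesssim D^a .
$$
Kantorovich duality completes the proof. ∎

### A.6 Proof of Theorem 3.2

We use Kergin interpolation [Ker80, MM80] in the following form. For any six points of $B$ and any $\phi\in C^5(B)$, some polynomial of degree at most $5$ agrees with $\phi$ at these points and has coefficients bounded by $C_B\|\phi\|_{C^5}$. The constant does not depend on the points. Combining this with a compactification to handle colliding points follows an idea used in [AL25].

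Let $\mathcal L$ be the set of signed measures of mass zero carried by at most six points of $\mathcal Z$. Write $\lambda(f)=\int f\,d\lambda$, and let $\|\cdot\|_*$ be the norm dual to $C^5(B)$. Call $f$ *good* if, for some $c>0$,
$$
|\lambda(f)|\ge c\|\lambda\|_*\qquad(\lambda\in\mathcal L).
$$
Good maps form an open subset of $C^5(B,\mathbb R^d)$. Two-point measures show that a good map is bi-Lipschitz on $\mathcal Z$. Its image $f(\mathcal Z)$ satisfies (1), because $\|\phi\circ f\|_{C^5}\le C_f\|\phi\|_{C^5}$. Since polynomials are dense in $C^5(B)$, it remains to prove that almost every polynomial map is good.

Let $\mathcal P$ be the space of polynomials of degree at most $j$, with a Euclidean norm. Kergin interpolation gives $\|\lambda\|_*\le C\|\lambda|_{\mathcal P}\|$ on $\mathcal L$. The cone $\{\lambda|_{\mathcal P}:\lambda\in\mathcal L\}$ is a polynomial image of $\mathcal Z^6\times\mathbb R^5$. Its intersection with the unit sphere of $\mathcal P^*$ is therefore semialgebraic of dimension at most $6k+4$, and so is the closure $\mathcal T$ of this intersection.

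For each $\lambda\in\mathcal T$, the condition $\lambda(f)=0$ defines a subspace of codimension $d$ in $\mathcal P^d$. As $d>6k+4$, the union of these subspaces is a semialgebraic set of positive codimension, hence null. For every $f$ outside it, $|\lambda(f)|$ has a positive minimum on the compact set $\mathcal T$. Such an $f$ is good. ∎

### A.7 Proof of Theorem 3.3

Constants may now depend on $K$ and $R$. Let $\mathcal E=\sup_\mu|\widehat{\mathcal D}(\mu)-\mathcal D_K(\mu,\nu)|$. Comparing $\hat\mu$ with $\nu$ gives $\mathcal D_K(\hat\mu,\nu)\le2\mathcal E+\varepsilon_{\rm opt}$. By Theorem 3.1(ii) and Jensen's inequality, it suffices to show
$$
\mathbb E\mathcal E\lesssim n^{-1/2}+\varsigma^{1/2}+L^{-1/2}.
$$

**Sampling.** Replacing $F_s$ by another cdf $F_s'$ changes $\mathbb Q_K^s$ by at most $2K\|F_s-F_s'\|_\infty$ in $\ell^1$, for every $\mu$. By the Dvoretzky–Kiefer–Wolfowitz inequality, passing from the empirical law to the law of $Y+\xi$ costs $O(n^{-1/2})$ in expectation.

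**Noise.** Let $\kappa_s(h)$ be the largest mass that the law of $s^\top Y$ gives to an interval of length $h$. Removing the noise changes the projected cdf by at most $\mathbb E\kappa_s(|\xi|)$. Moreover,
$$
\int\kappa_s(h)^2\,d\sigma(s)\le\int\mathbb P\big(|s^\top(Y-Z)|\le h\big)\,d\sigma(s)\lesssim h\,\mathbb E|Y-Z|^{-1}.
$$
So this step costs $O(\varsigma^{1/2})$ in expectation.

**Directions.** Each function $s\mapsto\mathbb Q_K^s(j)$ is a mixture of indicators of Boolean combinations of $K$ halfspaces. These sets form a class whose VC dimension is bounded in terms of $d$ and $K$. Its Rademacher complexity on $L$ points is $O(L^{-1/2})$ [Ver18, Section 8.3], and taking mixtures does not increase it. Symmetrization and the contraction principle, applied to $|\cdot-\frac1{K+1}|$ for each $j$, bound the remaining error by $O(L^{-1/2})$. ∎

## B Proofs of Section 4

Constants may now depend on $p$, $K$ and $N$. Put $U_s=2F_s-1$, so that $U_{-s}(-t)=-U_s(t)$. For $u\in L^1(\mathbb R^d)$, define
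$$
\mathcal Ru(s)=\Big(\int U_s(s^\top x)^j\,u(x)\,dx\Big)_{j=1}^K .
$$
A probability density $u$ has uniform histograms of order $K$ in all directions exactly when $\mathcal Ru=\mathcal Rp$. The function $\mathcal Rp$ is constant. Let $\mathcal V$ be the space of smooth maps $v:\mathbb S\to\mathbb R^K$ with $v_j(-s)=(-1)^jv_j(s)$.

We first construct a right inverse of $\mathcal R$, using the classical fact that vanishing moments make the inverse Radon transform decay (compare [Sol87]). We then enforce positivity.

### B.1 A right inverse

**Lemma B.1.** *Let $J=N+1$. There is a linear map $\mathcal S:\mathcal V\to C^\infty(\mathbb R^d)$ with*
$$
\mathcal R\mathcal Sv=v,\qquad\int\mathcal Sv=0,\qquad|\mathcal Sv(x)|\lesssim\|v\|_{C^J}\langle x\rangle^{-J}.
$$

*Proof.* Suppose that the $J$th derivative of $\sum_{j=1}^Kc_jU_s^j$ vanishes on $\mathbb R$. This function is then a bounded polynomial in $t$, hence constant. Since $U_s$ takes every value in $(-1,1)$, we get $c=0$.

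By compactness of $\mathbb S\times\{|c|=1\}$, there is therefore an even $w\in C_c^\infty(\mathbb R)$, with $w\ge0$, such that the matrix
$$
\mathsf G_{jl}(s)=\int w\;\partial_t^J(U_s^j)\,\partial_t^J(U_s^l)\,dt
$$
is positive definite for all $s$. Put $\alpha=\mathsf G^{-1}v$ and
$$
h(s,t)=(-1)^J\partial_t^J\Big(w\sum_l\alpha_l(s)\,\partial_t^J(U_s^l)\Big).
$$
Integration by parts gives $\int U_s^jh\,dt=v_j(s)$, and $\int t^ih\,dt=0$ for $0\le i<J$. Since $\alpha_l(-s)=(-1)^l\alpha_l(s)$, we also have $h(-s,-t)=h(s,t)$.

We may therefore define $\mathcal Sv$ as the function whose Fourier transform at $\tau s$ is $\int e^{-i\tau t}h(s,t)\,dt$. This transform is smooth away from the origin and decays rapidly with its derivatives. By the vanishing moments, its derivatives of order $i\le J$ are $O(\|v\|_{C^J}|\tau|^{J-i})$ near the origin. Its weak derivatives up to order $J$ thus have $L^1$ norm $\lesssim\|v\|_{C^J}$.

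It follows that $\mathcal Sv$ is smooth, has the stated decay and has integral zero. It is real because $h$ is real. By the Fourier slice theorem, its projection along $s$ is $h(s,\cdot)$. Hence $\mathcal R\mathcal Sv=v$. ∎

### B.2 Proof of Theorem 4.1

**A zero-loss density with polynomial tails.** Let $p_0$ be the probability density proportional to $(1+|x|^2)^{-N/2}$. Its projections do not depend on $s$, and the derivatives of $U$ are bounded, so $\mathcal Rp_0\in\mathcal V$. For $t\in(0,1)$, put
$$
p_1=(1-t)\,p+t\,\big(p_0-\mathcal S(\mathcal Rp_0-\mathcal Rp)\big).
$$
Then $\int p_1=1$ and $\mathcal Rp_1=\mathcal Rp$. Since $J>N$, the coefficient of $t$ in the last term is at least $p_0/2$ outside some ball. On that ball, $p$ has a positive minimum. For small fixed $t$ we thus have $p_1\gtrsim\langle x\rangle^{-N}$ everywhere.

**Oscillation.** We may assume $\varepsilon<1$. Let $\delta=\varepsilon/3$. Choose a smooth 1-periodic function $\varphi\ge\delta$ with mean $1$ that equals $\delta$ on $[\delta,1]$. Choose $\chi\in C_c^\infty(\mathbb R^d,[0,1])$ equal to $1$ on a ball $B$ with $\nu(B)\ge1-\delta$. Set
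$$
u_n=p_1\big(1-\chi+\chi\,\varphi(nx_1)\big)\ge\delta p_1 .
$$
The functions $u_n-p_1$ are uniformly bounded, have a fixed compact support and tend weakly to zero. Hence $z_n=\int u_n\to1$. Also $\mathcal Ru_n\to\mathcal Rp$ in $C^J$, because each derivative converges pointwise and is equicontinuous. Define
$$
\tilde p_n=u_n/z_n-\mathcal S\big(\mathcal Ru_n/z_n-\mathcal Rp\big).
$$
The last term is $o(1)\langle x\rangle^{-J}$. So, for large $n$, $\tilde p_n$ is a smooth positive density with $\mathcal R\tilde p_n=\mathcal Rp$ and the stated upper bound.

The set $E_n=B\cap\{\varphi(nx_1)=\delta\}$ satisfies
$$
\liminf_n\nu(E_n)\ge(1-\delta)^2,\qquad\limsup_n\int_{E_n}\tilde p_n\le\delta .
$$
Therefore $\mathrm{TV}(\tilde p_n,p)\ge1-3\delta=1-\varepsilon$ for large $n$. ∎

## C Limitations

The exponent $a$ depends on the target and on $R$, and may be small. The thresholds $m>4$ and $d\ge6k+5$ come from the proofs and are not claimed to be optimal. In particular, manifolds of dimension at most four are not covered. We do not know whether the finite-mean assumption can be removed. The results concern the exact dual-ISL histograms and their approximate minimizers. They do not address the smooth surrogate, the convergence of gradient descent in the network parameters, or the original ISL, whose histograms are nonlinear in the model.
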